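\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\title{The Asymptotic Worst-case Ratio of the Sum-of-Squares Algorithm
for Bin Capacity $B$ is $2-\Theta(1/\sqrt B)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sum of Squares algorithm packs items of integer size on-line into bins of
integer capacity $B$. Csirik, Johnson and Kenyon~\cite{CJK05} bounded its
asymptotic worst-case ratio by $25/9$. We show that for each fixed $B$ this
ratio is strictly less than 2, and that it lies between $2-8/\sqrt B$ and
$2-c/\sqrt B$, where $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

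An instance of bin packing consists of a capacity $B$ and a list $L$ of items
of size at most $B$. Throughout this paper the capacity and the sizes are
positive integers. The items must be assigned to bins so that no bin receives
total size more than $B$, and $OPT(L)$ denotes the fewest bins with which this
can be done. If $s(L)$ is the total size of the items, then
$OPT(L)\ge s(L)/B$. An on-line algorithm must place each item before it sees
the next.

The {\em level} of a bin is the total size of its contents. Let $n_h$ be the
number of bins of level $h$ in the current packing, for $1\le h<B$. The
{\em Sum of Squares} algorithm (SS) of Csirik, Johnson, Kenyon, Shor and
Weber~\cite{CJK99} is the on-line algorithm that puts each item in a bin, old
or new, for which the resulting value of $\sum_{h=1}^{B-1}n_h^2$ is smallest.
Ties may be broken by any fixed deterministic on-line rule. We write $SS(L)$
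for the number of bins used. The asymptotic worst-case ratio for capacity $B$,
denoted $R_B$, is the upper limit of $SS(L)/OPT(L)$ over lists with that
capacity as $OPT(L)\to\infty$.

Csirik, Johnson, Kenyon, Orlin, Shor and Weber~\cite{CJKOSW} proved that
$SS(L)\le 3\,OPT(L)$. They also showed that the asymptotic ratio is at least 2
when $B$ is allowed to vary. Csirik, Johnson and Kenyon~\cite{CJK05} then
obtained $SS(L)<\frac{25}{9}s(L)/B+2$, and we know of no later published
improvement. Here we prove that $R_B<2$ for every $B$, and we determine
$2-R_B$ up to a constant factor.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that, for every capacity $B$ and
every list $L$,
$$SS(L)~\le~\Bigl(2-\frac{c}{\sqrt B}\Bigr)OPT(L)+B^2 .$$
\end{theorem}

\begin{theorem}\label{thm:lower}
For every capacity $B$ there are lists $L$ with $OPT(L)$ arbitrarily large and
$$SS(L)~\ge~\Bigl(2-\frac{8}{\sqrt B}\Bigr)OPT(L)-2 .$$
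\end{theorem}

{\bf Discussion.}
Two ideas are taken from earlier work. From~\cite{CJKOSW} comes the comparison
of levels that are congruent modulo the size of an item that starts a bin.
From~\cite{CJK05} comes the idea of giving lightly filled bins well filled
mates, and keeping them from one such item to a later one. That paper treats
two such items and suggests treating more. Lemma~\ref{lem:hall} treats all of
them, and it leads to inequality~(\ref{eq:two}), a bound with coefficient 2
that holds uniformly in $B$. Most of our effort goes into getting below 2. For
this we study how the counts $n_h$ can become large. We also need a second
lower bound on $OPT(L)$, the number of items larger than $B/2$. Total size
alone would not do: for odd $B$, items of size $(B+1)/2$ give
$SS(L)=(2-\frac{2}{B+1})s(L)/B$.

The constant $c$ that comes out of the proof is very small, and neither it nor
the additive term $B^2$ has been optimized. We do not know whether
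$\sqrt B\,(2-R_B)$ has a limit.

\section{Proof of Theorem~\ref{thm:upper}}

Fix a run of SS on $L$, with ties broken arbitrarily. A {\em step} is the
placement of one item. In a statement about a step, all counts refer to the
packing just before it unless we say otherwise. Intervals of levels contain
only integers, $n(I)=\sum_{h\in I}n_h$, and level $h$ is {\em occupied} if
$n_h>0$. By convention $n_0=n_B=0$. The {\em slope} of placing an item of size
$a$ in a bin of level $h$ is $n_{h+a}-n_h$, where $h=0$ stands for a new bin.
The only property of SS that we need is the following consequence of
Lemma~1.2 of~\cite{CJKOSW}.

\begin{lemma}{\rm\cite{CJKOSW}}\label{lem:slope}
Among the legal placements of an item, SS chooses one of minimum slope.
\end{lemma}

Indeed, for $a<B$ a placement of slope $d$ changes the sum of squares by
$2d+1$ or $2d+2$, and for $a=B$ there is no choice.

Call a step {\em uphill} if its slope $d$ is nonnegative. Every step that
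starts a bin is uphill. At an uphill step with an item of size $a$, repeated
use of Lemma~\ref{lem:slope} shows that, whenever $1\le j\le j+ia\le B$,
\begin{equation}\label{eq:chain}
n_{j+ia}\ge n_j,\qquad\mbox{and}\qquad n_{j+ia}\ge n_j+id\ \mbox{ if } n_j>0 .
\end{equation}

For real $t$ with $0\le t<B$, let $\lo(t)$ be the number of nonempty bins of
level at most $t$. Let $\hi(t)$ be the number of bins of level at least $B-t$,
full bins included, and put $G(t)=\hi(t)-\lo(t)$. These quantities depend only
on $\lfloor t\rfloor$. A star marks their values at the end of the run. Note
that $\hi(t)$ never decreases during the run, and that $\lo(t)$ increases only
when an item of size at most $t$ starts a bin.

\begin{lemma}\label{lem:window}
Let $B/7\le t<B/2$. At an uphill step with an item of size $a\le t$, the
packing has at most $14\hi^*(t)$ bins.
\end{lemma}

\begin{proof}
Let $r=a\lfloor t/a\rfloor$, so that $B/14<r\le t$. Let
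$I\subseteq[1,B-1]$ be an interval of at most $r$ levels. Sending each level of
$I$ to the level of $[B-r,B-1]$ congruent to it modulo $r$, we get
$n(I)\le n([B-r,B-1])$ from~(\ref{eq:chain}). Fourteen such intervals cover
$[1,B-1]$, and $\hi(t)$ counts both the full bins and those with levels in
$[B-r,B-1]$.
\end{proof}

Now let $t<B/2$ be an integer, and consider an uphill step with an item of size
$a\le t$. Put $u=t\bmod a$, and note that $t\ge u+a\ge 2u+1$. The {\em mate}
of a level $h\in(u,t]$ is the level $\phi(h)\in[B-t,B-u-1]$ congruent to $h$
modulo $t-u$. The map $\phi$ is a bijection between these two intervals, so
\begin{equation}\label{eq:mates}
G(t)=G(u)+\sum_{u<h\le t}\bigl(n_{\phi(h)}-n_h\bigr).
\end{equation}
Since $\phi(h)-h$ is a positive multiple of $a$, each term of the sum is
nonnegative by~(\ref{eq:chain}).

\begin{lemma}\label{lem:hall}
At all times, and for every integer $t$ with $0\le t<B/2$,
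$$2^{-G(t)}\le 1+\min\{t,\lo(t)\}.$$
\end{lemma}

\begin{proof}
We use induction on the number of steps. The empty packing satisfies the claim.
Suppose an item of size $a\le t$ starts a bin, and let $u=t\bmod a$. Before the
step, $G(t)\ge G(u)$ by~(\ref{eq:mates}). Also $\lo(t)\ge 2\lo(u)$
by~(\ref{eq:chain}), because $[1+a,u+a]\subseteq(u,t]$. Write
$\mu=\min\{u,\lo(u)\}$. After the step, the left side of the claim is at most
$2(1+\mu)$ and the right side is at least $1+(2\mu+1)$.

At any other step $G(t)$ does not decrease. The right side can fall only if
$\lo(t)$ falls, and then it is at most halved, while $G(t)$ rises by at least
one.
\end{proof}

As $t$ runs through $0,\ldots,B-1$, a bin of level $h$ is counted $h$ times by
$\hi(t)$ and $B-h$ times by $\lo(t)$. Hence
\begin{equation}\label{eq:sum}
\sum_{t=0}^{B-1}G^*(t)=2s(L)-B\cdot SS(L).
\end{equation}
Every bin is counted by exactly one of $\lo(t)$ and $\hi(B-1-t)$, so
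$G(B-1-t)=G(t)$. Lemma~\ref{lem:hall} therefore bounds every term
of~(\ref{eq:sum}) from below, and we obtain
\begin{equation}\label{eq:two}
SS(L)\le \frac{2s(L)}{B}+\log_2\min\{B,\,1+SS(L)\}.
\end{equation}

\smallskip
Until the last paragraph of this section we assume that $B\ge 10^6$. All
constants hidden in $O(\cdot)$ are absolute. Define
$$K=\sqrt B,\qquad w=\frac{2s(L)}{B}-SS(L)+B^2,\qquad M=Kw .$$
Then $K\le B/1000$, and $w\ge B^2/2$ by~(\ref{eq:two}). Let $\beta(L)$ be the
number of items larger than $B/2$. Our goal is the inequality
\begin{equation}\label{eq:goal}
SS(L)\le\beta(L)+O(M).
\end{equation}
We shall prove that $\hi^*(t)=O(M)$ for $t=B/7$, $B/4$, $B/3-K$, $B/3$ and
$B/2-K$ in turn, and then count the bins whose level is close to $B/2$.

For $t<B/2$ put $b(t)=\hi^*(t)+B$. By Lemma~\ref{lem:hall}, at all times
\begin{equation}\label{eq:crude}
G(t)\ge 1-B\qquad\mbox{and}\qquad \lo(t)<b(t).
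\end{equation}
The numbers $G^*(t)+B$, $0\le t<B$, are thus positive. So~(\ref{eq:sum}) gives,
for every set $I\subseteq\{0,\ldots,B-1\}$,
\begin{equation}\label{eq:budget}
\sum_{t\in I}\bigl(G^*(t)+B\bigr)\le Bw .
\end{equation}
Call an integer $t<B/2$ {\em typical} if $b(t)-\lo^*(t)\le 100w$.
By~(\ref{eq:budget}), each subinterval of $[0,B/2)$ of length at least $B/50$
contains a typical integer.

Our main tool is the number of bins in excess of a threshold. Given an integer
$t<B$, nonnegative integer weights $v_1,\ldots,v_t$, and an integer
$\theta\ge1$, let
$$X_\theta=\sum_{h=1}^t\max\{n_h-\theta v_h,0\},\qquad
E_\theta=\{h\in[1,t]:n_h\ge\theta v_h\},\qquad
V_\theta=\sum_{h\in E_\theta}v_h .$$
Set $v_0=0$. A step that takes a bin from level $h\ge0$ to level $h+a$
increases $X_\theta$ by at most one, and it can do so only if
\begin{equation}\label{eq:increase}
h+a\le t,\qquad n_{h+a}\ge\theta v_{h+a},\qquad n_h\le\theta v_h .
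\end{equation}
Such a step has slope at least $\theta(v_{h+a}-v_h)$. If $v_h=0$, it must
start a new bin.

\begin{lemma}\label{lem:threshold}
Let $b>0$ and $\rho\ge2$. Suppose that for every integer $\theta\ge1$, each
step that increases $X_\theta$ satisfies
$$X_\theta+1\le b/2\qquad\mbox{or}\qquad X_\theta+1+\rho\theta V_\theta\le b .$$
Suppose also that $T\ge1$ is an integer with $X_T\le b/2$ at all times. Then at
all times, for every integer $\theta\in[1,T]$,
$$X_\theta\le b-\frac b4\Bigl(\frac{\theta}{T}\Bigr)^{1/\rho}.$$
\end{lemma}

\begin{proof}
Let $y_\theta=\min\{b/2,\;b-\max X_\theta\}$, where the maximum is over the
whole run. We claim that
$$y_{\theta+1}\le\Bigl(1+\frac1{\rho\theta}\Bigr)y_\theta .$$
This is clear if $y_\theta=b/2$. Otherwise consider the step at which
$X_\theta$ first reaches its maximum. There $X_\theta+1=b-y_\theta>b/2$, so the
hypothesis gives $\rho\theta V_\theta\le y_\theta$. Every level that
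contributes to $X_\theta$ after the step belongs to $E_\theta$ before it. Hence
after the step $X_{\theta+1}$ is at least $b-y_\theta-V_\theta$, with
$V_\theta$ still measured before the step. So
$y_{\theta+1}\le y_\theta+V_\theta$, which proves the claim. It follows that
$$\frac b2=y_T\le y_\theta\exp\Bigl(\frac1\rho\sum_{i=\theta}^{T-1}\frac1i\Bigr)
\le y_\theta\Bigl(\frac{eT}{\theta}\Bigr)^{1/\rho}
\le 2y_\theta\Bigl(\frac T\theta\Bigr)^{1/\rho},$$
as required.
\end{proof}

We apply this lemma twice, first with linear weights and then with weights 0
and 1.

\begin{lemma}\label{lem:linear}
Consider a moment after which no item of size at most $B/6$ starts a bin. Let
$\kappa=1+\frac1B\sum h$, where the sum is over the levels $h\le B/6$ occupied
at that moment. Then $\hi^*(B/7)=O(w\sqrt\kappa)$. In particular,
$\hi^*(B/7)=O(M)$.
\end{lemma}

\begin{proof}
Choose a typical $t\in[B/7,B/6]$, and let $b=b(t)$ and $v_h=h$. Consider a step
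that increases $X_\theta$. Its item has size $a\le t$, and its slope is at
least $\theta a$. Let $u=t\bmod a$ and $E'=E_\theta\cap(u,t]$. For $h\in E'$,
(\ref{eq:chain}) gives
$$n_{\phi(h)}\ge n_h+\theta(\phi(h)-h)\ge(n_h-\theta h)+\theta(B-t).$$
The other levels of $(u,t]$ contribute nothing to $X_\theta$. The levels up to
$u$ contribute at most $\lo(u)\le\hi(u)+B-1$. Adding up, we get
\begin{equation}\label{eq:linear}
X_\theta+1+\theta(B-t)|E'|\le \hi(t)+B\le b .
\end{equation}
If $h\in E_\theta$ and $h\le u$, then $h+a\in E'$, again by~(\ref{eq:chain}).
Consequently
$$3V_\theta\le 3(t+u)|E'|\le\tfrac34B|E'|\le(B-t)|E'| ,$$
and the first hypothesis of Lemma~\ref{lem:threshold} holds with $\rho=3$.

The same observation shows that $E'$ is nonempty, since $E_\theta$ is nonempty
by~(\ref{eq:increase}). So~(\ref{eq:linear}) forces $\theta\le 6b/(5B)$. For
$T=\lceil 2b/B\rceil\le 3b/B$, the quantity $X_T$ is therefore always zero, and
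the second hypothesis holds too.

At the given moment $\lo^*(t)\le\lo(t)\le X_\theta+\theta\kappa B$. Writing
$x=\theta B/b$, we conclude that for each integer $\theta\in[1,T]$,
$$100w\ge b-\lo(t)\ge b\bigl(x^{1/3}/6-\kappa x\bigr).$$
Let $x_0=(12\kappa)^{-3/2}$, and note that $1\le\kappa\le B$. If $x_0b/B<1$,
then $b\le 42B^2\sqrt\kappa=O(w\sqrt\kappa)$. Otherwise take
$\theta=\lfloor x_0b/B\rfloor$. Then $x_0/2\le x\le x_0$, so
$\kappa x\le x^{1/3}/12$ and $100w\ge bx^{1/3}/12\ge b/(53\sqrt\kappa)$. As
$\hi^*(B/7)\le b$, the first assertion follows. For the second, take the moment
to be the end of the run.
\end{proof}

\begin{lemma}\label{lem:constant}
Let $t<B/2$ be an integer and let $B/7\le t_0<t\le 2t_0$. Suppose that $b=b(t)$
is at least $30\hi^*(t_0)$. Put $\rho=3$ if $t<B/3$, and $\rho=2$ otherwise.
Let $k$ denote the current number of occupied levels in $(t_0,t]$.
\begin{enumerate}
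\item[(a)] When an item of size $a\in(t_0,t]$ starts a bin,
$b-\lo(t)\ge 1+(\rho-1)n_ak$.
\item[(b)] At all times, for every integer $\theta\in[1,b]$,
$$b-\lo(t)\ge\frac b4\Bigl(\frac\theta b\Bigr)^{1/\rho}-\theta k .$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The step has slope $n_a$, and $u=t\bmod a=t-a<t_0$. For $h\in(u,t]$, the
difference $\phi(h)-h$ is a positive multiple of $a$. If $t<B/3$, it is at
least $B-2t>a$. In both cases it is at least $(\rho-1)a$. Each occupied level
of $(t_0,t]$ thus contributes at least $(\rho-1)n_a$ to the sum
in~(\ref{eq:mates}). Now use $G(u)\ge1-B$ and $b-\lo(t)\ge G(t)+B$.

(b) Let $v_h=0$ for $h\le t_0$ and $v_h=1$ for $t_0<h\le t$. Consider a step
from level $h$ to level $h+a$ that increases $X_\theta$. It is uphill, because
the weights are nondecreasing. If $a\le t_0$, Lemma~\ref{lem:window} gives
$$X_\theta+1\le 14\hi^*(t_0)+1\le b/2 .$$
If $a>t_0$, then $h<t_0$, so by~(\ref{eq:increase}) the step starts a bin and
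$n_a\ge\theta$. Since $\lo(t)\ge X_\theta+\theta V_\theta$ and $k\ge V_\theta$,
part~(a) gives $X_\theta+1+\rho\theta V_\theta\le b$.

By~(\ref{eq:crude}), $n_h<b$ for all $h\le t$, so $X_b=\lo(t_0)$. This quantity
increases only when an item of size at most $t_0$ starts a bin, so by
Lemma~\ref{lem:window} it never exceeds $b/2$. Lemma~\ref{lem:threshold}
therefore applies with $T=b$, and (b) follows from
$\lo(t)\le X_\theta+\theta k$.
\end{proof}

The last lemma carries a bound from one unit fraction of $B$ almost to the
next.

\begin{lemma}\label{lem:advance}
Let $q\in\{2,3\}$. If $\hi^*(B/(q+1))=O(M)$, then $\hi^*(B/q-K)=O(M)$.
\end{lemma}

\begin{proof}
Let $m=\hi^*(B/(q+1))$. We first show that $\lo^*(B/q)=O(M)$. If no item of
size at most $B/q$ starts a bin, then $\lo^*(B/q)=0$. Otherwise consider the
last step at which one does, and let $a$ be its size. Then
$\lo^*(B/q)\le\lo(B/q)+1$. If $a\le B/(q+1)$, then $\lo(B/q)\le14m$ by
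Lemma~\ref{lem:window}. If $a>B/(q+1)$, each $h\in(B/(q+1),B/q]$ satisfies
$$\frac{qB}{q+1}<h+(q-1)a\le B\qquad\mbox{and}\qquad n_h\le n_{h+(q-1)a}.$$
These levels therefore hold at most $m$ bins. The lower levels hold at most
$m+B$ by~(\ref{eq:crude}). In every case $\lo^*(B/q)=O(M)$.

There are at least $K-1$ integers $t\in[B/q-K,B/q)$, and each has
$G^*(t)\ge\hi^*(B/q-K)-\lo^*(B/q)$. By~(\ref{eq:budget}), this difference is at
most $Bw/(K-1)=O(M)$.
\end{proof}

The proof of~(\ref{eq:goal}) now proceeds in four stages.

\smallskip
{\bf Stage 1: $\hi^*(B/3-K)=O(M)$.}
Choose a typical $t\in[B/4,2B/7]$ and let $b=b(t)$. By Lemma~\ref{lem:advance}
with $q=3$, it suffices to show that $b=O(M)$. Put $x_0=(8B)^{-3/2}$. If
$b<30\hi^*(B/7)$, we are done by Lemma~\ref{lem:linear}. If $bx_0<1$, then
$b=O(B^{3/2})$ and we are done again.

Otherwise apply Lemma~\ref{lem:constant}(b) at the end of the run, with
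$t_0=B/7$, $\rho=3$ and $\theta=\lfloor bx_0\rfloor$. The ratio $x=\theta/b$
lies between $x_0/2$ and $x_0$, and $k\le B$. Hence
$$100w\ge b\bigl(x^{1/3}/4-Bx\bigr)\ge bx^{1/3}/8\ge b/(29K),$$
so $b=O(M)$.

\smallskip
{\bf Stage 2: $\hi^*(B/2-K)=O(M)$.}
Beyond $B/3$ we only have $\rho=2$, and the estimate $k\le B$ is too weak. We
get around this by showing that a threshold is needed on only $O(K)$ levels.

Let $t_0=B/3-K$ and $m=\hi^*(t_0)$, so that $m=O(M)$ by Stage~1. Choose a
typical $t\in[0.36B,0.4B]$ and let $b=b(t)$. By Lemma~\ref{lem:advance} with
$q=2$, it suffices to show that $b=O(M)$. We may therefore assume that
$b\ge100m$ and $b\ge10^4w$. Then $\lo^*(t)\ge0.99b$, and
by~(\ref{eq:crude}) we always have $\lo(t_0)\le m+B\le0.02b$. Define
$$J=(B/3-K,\;B/3+2K],\qquad \theta=\Bigl\lfloor\frac{b}{10^4B}\Bigr\rfloor\ge1 .$$
Note that $J\subseteq(t_0,t]$ and $|J|\le4K$.

Let $\tau_1$ be the moment just after the last step at which an item of size at
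most $t$ starts a bin. At $\tau_1$ we have $\lo(t)\ge\lo^*(t)$. Let $\tau_0$ be
the last earlier moment with $\lo(t)\le0.9b$, and call the steps between
$\tau_0$ and $\tau_1$ {\em late}. At each late step $\lo(t)>0.9b-1\ge0.89b$. We
establish three facts about late steps.

\smallskip
{\em (i) If an item of size $a\le t$ starts a bin at a late step, then $a\in J$
and $\lo(B/3+2K)\ge0.88b$.}
We have $a>t_0$, since otherwise Lemma~\ref{lem:window} would give
$\lo(t)\le14m\le0.14b$. So every $h\in(B/3+2K,t]$ satisfies $B-t_0<h+a<B$.
By~(\ref{eq:chain}) these levels hold at most $m$ bins, which gives the stated
inequality. If $a$ exceeded $B/3+2K$, the same argument would apply to all of
$(t_0,t]$ and give $\lo(t)\le m+\lo(t_0)\le0.03b$, a contradiction.

\smallskip
{\em (ii) At every late step, $n(J)\ge0.8b$.}
Take the first step, from the given one on, at which an item of size at most
$t$ starts a bin. It exists and is late, by the choice of $\tau_1$. Until then
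$\lo(B/3+2K)$ cannot increase, so by~(i) it is at least $0.88b$ at the given
step. Now subtract $\lo(t_0)$.

\smallskip
{\em (iii) No late step takes a bin from a level $h\in J$ with $n_h\le\theta$
to a level at most $t$.}
Suppose one does. Its item has size $a\le t-t_0\le B/10$, and its slope is at
least $-\theta$. By Lemma~\ref{lem:slope}, $n_{j+a}\ge n_j-\theta$ whenever
$1\le j<B-a$ (trivially so if $n_j=0$). Let $r=a\lceil4K/a\rceil$. Then
$4K\le r\le\max\{a,8K\}\le B/10$ and $r/a\le5K$. For each $i\ge1$ with
$J+ir\subseteq[1,B-1]$, fact~(ii) gives
$$n(J+ir)\ge n(J)-4K\cdot 5Ki\cdot\theta\ge(0.8-0.002i)\,b .$$
If $r\le B/50$, then $J$ and $J+r$ are disjoint subsets of $[1,t]$. So
$\lo(t)>b$, contradicting~(\ref{eq:crude}). If $r>B/50$, take the least $i$
with $ir\ge B/3+2K$. Then $i\le17$ and $J+ir\subseteq[B-t_0,B-1]$. So
$m\ge0.76b$, which is also a contradiction.

\smallskip
Now consider
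$$Z=\lo(t)-\sum_{h\in J}\min\{n_h,\theta\},$$
which is $X_\theta$ for the weights equal to 1 on $J$ and 0 elsewhere.
By~(\ref{eq:increase}), (i) and~(iii), a late step can increase $Z$ only if it
starts a bin with an item of size $a\in J$ such that $n_a\ge\theta$. At such a
step, the two parts of Lemma~\ref{lem:constant} give
$$b-\lo(t)\ge\theta k\qquad\mbox{and}\qquad
b-\lo(t)\ge\tfrac14\sqrt{b\theta}-\theta k .$$
Averaging them, we see that $Z\le b-\frac18\sqrt{b\theta}+1$ just after the
step. This bound also holds at $\tau_0$, where $Z\le0.9b$, and hence it holds
at $\tau_1$. Since $|J|\theta\le4K\theta\le\frac1{25}\sqrt{b\theta}$, at
$\tau_1$ we have
$$b-100w\le\lo(t)\le Z+|J|\theta\le b-\tfrac1{12}\sqrt{b\theta}+1 .$$
Finally $\theta\ge b/(2\cdot10^4B)$, so $\sqrt{b\theta}\ge b/(142K)$ and
$b=O(M)$.

\smallskip
{\bf Stage 3: the counts just below $B/2$.}
Let $\tau$ be the moment just after the last uphill step with an item of size
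at most $B/2-K$, or the beginning of the run if there is no such step. By
Lemma~\ref{lem:window} and Stage~2, there are $O(M)$ bins at $\tau$. We claim:
\begin{equation}\label{eq:height}
\mbox{if an item of size $a\le B/2$ starts a bin after $\tau$, then }n_a=O(w).
\end{equation}

Consider such a step, and assume that $n_a\ge1$. No item of size at most
$B/2-K$ starts a bin after $\tau$. Hence $a>B/2-K$, Lemma~\ref{lem:linear}
applies just before the step, and $G(t)\le G^*(t)$ for all $t\le B/2-K$.

For an integer $y\in[2K,B/7]$, let $k_y$ be the number of occupied levels in
$[y,a]$, and put $t=B-a-y$. Then $0<t<B/2-K<a$. Every occupied level
$h\in[y,a]$ has $n_{h+a}\ge n_h+n_a$, and $\hi(t)$ counts all bins of level at
least $y+a$. Therefore
$$\hi(t)\ge\lo(a)-\lo(y-1)+n_ak_y .$$
Using $\lo(t)\le\lo(a)$ and~(\ref{eq:crude}), we get
$$n_ak_y\le G(t)+\lo(B/7)\le G^*(t)+B+\hi^*(B/7).$$
Sum over $y$ and write $S=\sum_yk_y$. By~(\ref{eq:budget}) and
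Lemma~\ref{lem:linear},
\begin{equation}\label{eq:S}
n_aS=O(Bw\sqrt\kappa),
\end{equation}
where $\kappa$ is measured just before the step.

Level $a$ is occupied, and it contributes at least $B/7-2K-1\ge B/8$ to $S$.
An occupied level $h\in[8K,B/6]$ contributes at least
$\min\{h,B/7\}-2K-1\ge h/3$. The levels below $8K$ add up to at most $33B$.
Hence $\kappa B\le34B+3S\le275S$. Now~(\ref{eq:S}) gives
$n_a=O(w/\sqrt\kappa)=O(w)$, which proves~(\ref{eq:height}).

\smallskip
{\bf Stage 4: counting the bins.}
Choose a positive integer $\theta=O(w)$ that exceeds all the counts
in~(\ref{eq:height}). Form $X_\theta$ with $t=\lfloor B/2+K\rfloor$, taking
$v_h=0$ for $h\le B/2-K$ and $v_h=1$ for larger $h$. At $\tau$ we have
$X_\theta=O(M)$.

Suppose a later step, from level $h$ to level $h+a$, increases $X_\theta$. The
step is uphill, because the weights are nondecreasing. So $a>B/2-K$, whence
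$h<2K$ and $v_h=0$. By~(\ref{eq:increase}) the step starts a bin and
$n_a\ge\theta$. The choice of $\theta$ then forces $a>B/2$. It follows that
$X_\theta\le\beta(L)+O(M)$ at the end of the run. At that point
$$SS(L)\le X_\theta+(2K+1)\theta+\hi^*(B/2-K)\le\beta(L)+O(M),$$
which is~(\ref{eq:goal}).

\smallskip
To deduce the theorem, write~(\ref{eq:goal}) with an absolute constant $C$ as
$$SS(L)\le\beta(L)+C\sqrt B\,\Bigl(\frac{2s(L)}B-SS(L)+B^2\Bigr).$$
Both $\beta(L)$ and $s(L)/B$ are at most $OPT(L)$, so
\begin{equation}\label{eq:final}
SS(L)\le\Bigl(2-\frac1{1+C\sqrt B}\Bigr)OPT(L)+B^2 .
\end{equation}

It remains to treat $B<10^6$. Multiplying the capacity and all sizes by $10^6$
turns our run into a run of SS on the scaled list, and it leaves $OPT(L)$
unchanged. Thus~(\ref{eq:final}) holds with $10^6B$ in place of $B$. We also
have $SS(L)\le2\,OPT(L)+\log_2B$ by~(\ref{eq:two}). Take the convex combination
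of these two bounds that gives the first one weight $10^{-12}/2$. Its additive
term is at most $B^2/2+\log_2B\le B^2$, and its coefficient of $OPT(L)$ is at
most $2-c/\sqrt B$ for an absolute $c>0$. This proves the theorem for all $B$.
$\square$

\section{Proof of Theorem~\ref{thm:lower}}

For $B\le64$ the claim follows from $SS(L)\ge OPT(L)$, so assume that $B>64$.
We use items of size 3 to spoil many bins that hold one item just smaller than
$B/2$. Let
$$p=\lceil B/2\rceil-1,\qquad k=\lfloor\sqrt B\rfloor,$$
and let $z$ be any positive integer. Then $p+3k<2p<B<2p+3$. For $0\le i\le k$
define the {\em deficit} $\delta_i=(k-i)z-n_{p+3i}$.

\smallskip
{\bf Phase 1.}
As long as some deficit is positive, we present an item of size $p$ if
$\delta_0>0$, and an item of size 3 otherwise. We claim that the following
three conditions are maintained: every bin has level $2p$ or a level $p+3i$
with $0\le i<k$; all deficits are nonnegative; and $n_{2p}\le2kz$.

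An item of size $p$ fits only in a new bin or in a bin of level $p$. If it
starts a bin, the positive deficit $\delta_0$ falls by one. If it joins a bin
of level $p$, then $n_{2p}-n_p\le n_p<kz$ by Lemma~\ref{lem:slope}, so
$n_{2p}\le2kz$ afterwards.

When an item of size 3 arrives, $\delta_0=0$. The item does not fit at level
$2p$, and starting a bin has slope 0. Placing it at an occupied level $p+3i$
has slope $-z-(\delta_{i+1}-\delta_i)$. For the least $i$ with
$\delta_{i+1}>0$ we have $\delta_i=0$, so that level is occupied and the slope
is less than $-z$. By Lemma~\ref{lem:slope}, SS chooses a level $p+3j$ with
$\delta_{j+1}>\delta_j\ge0$. The only deficit that falls is $\delta_{j+1}$,
which was positive. Since $\delta_k=0$, we also have $j+1<k$. This proves the
claim.

The three conditions bound the number of bins, so the phase ends, and then all
deficits are zero. The packing now has $D\le2kz$ bins that hold two items of
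size $p$, and
$$A=\sum_{i=0}^k(k-i)z=\frac{zk(k+1)}2$$
bins that hold one. The number of items of size 3 is
$$U=\sum_{i=0}^ki(k-i)z=\frac{z(k^3-k)}6 .$$

\smallskip
{\bf Phase 2.}
We complete $L$ with $A+2D$ items of size $B-p>B/2$. Such an item fits only in
a new bin or in one of the $kz$ bins of level $p$. Hence
$$SS(L)\ge2A+3D-kz .$$
On the other hand, each of these items can share a bin with an item of size
$p$, and the items of size 3 can be packed $\lfloor B/3\rfloor\ge(B-2)/3$ to a
bin. Therefore
$$A\le OPT(L)\le A+2D+\frac{3U}{B-2}+1 .$$
Combining these bounds gives
\begin{align*}
2\,OPT(L)-SS(L)&\le3kz+\frac{z(k^3-k)}{B-2}+2\\
&=A\Bigl(\frac6{k+1}+\frac{2(k-1)}{B-2}\Bigr)+2
~\le~\frac8{\sqrt B}\,OPT(L)+2 .
\end{align*}
Since $z$ is arbitrary, $OPT(L)$ can be made as large as we wish. $\square$

\end{document}
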